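# Which Transition Kernels Are Hard? The Minimax Regret of a Given MDP with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-wise preference-based MDP, the learner compares two of $K$ arms at each visited state, sees only the winner, and moves to a state whose distribution depends on the pair. Tsuchiya, Ito, and Luo determined the minimax Borda regret for the worst transition kernel. This paper asks for the minimax regret of a *given* kernel with $S$ states and horizon $H$, over $T$ episodes.

Against an adaptive adversary, the answer is the maximum over policies of the sum of the states' dueling-bandit regrets, each evaluated at its expected number of visits. This holds for every kernel and every $T$, up to a factor $H^{4/3}\log^{1/3}(SK)$.

Against an oblivious adversary, the regret for large $T$ is instead governed by two other quantities: the spread of a single deterministic routing, and a coverage coefficient. These bounds match up to $H^{4/3}\log^2(SKNT)$, where $N$ counts routings. We show that some power of $\log N$ is unavoidable for this formula.

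The two minimax regrets can differ by a factor $\tilde\Theta(S^{1/6})$ already for $H=2$, and the exponent $1/6$ is the largest possible.

## 1 Introduction

Adversarial dueling bandits with Borda scores have minimax regret $\tilde\Theta(K^{1/3}T^{2/3})$ (Saha et al., 2021). Tsuchiya et al. (2025) placed such a bandit at every state of an episodic MDP and let the compared pair drive the transition. They called this model a *state-wise preference-based MDP* (state-wise PbMDP). The worst known kernel has minimax regret $\tilde\Theta((H^3SK)^{1/3}T^{2/3})$, and the worst kernel that ignores the pair is easier by a factor $H^{1/3}$.

A learner who knows the kernel, however, faces one particular kernel. Consider the **block kernel**: $H=2$, and each of the $K^2$ initial pairs leads uniformly into its own block of $K^2$ states. In a recommendation interface, the first pair selects a section of the catalog, and the user lands on a random page of that section.

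The existing bound for this kernel is $\tilde O(K^{5/3}T^{2/3})$, which pays for learning every page. Must the learner do so, or can it identify a good section without learning what to show on its pages? This paper asks which properties of a kernel determine its regret.

**Table 1.** Bounds for a given known kernel, up to universal constants. Section 3 defines $\Gamma$, $D\le H$, $\beta$, $\kappa$, $N$, and "large".

| Adversary | Result | Bound | Range of $T$ |
|---|---|---|---|
| Adaptive | Upper (Theorem 1) | $(D\log(SK))^{1/3}\,\Gamma$ | all |
| Adaptive | Lower (Theorem 3) | $\Gamma/H$ | all |
| Oblivious | Upper (Theorem 2) | $H^{4/3}\log^2(SKNT)\max\{\beta,\kappa\}K^{1/3}T^{2/3}$ | large |
| Oblivious | Lower (Theorem 4) | $\max\{\beta,\kappa\}K^{1/3}T^{2/3}$ | large |

### 1.1 Contributions of this paper

Let $q^\pi(s)$ be the probability that policy $\pi$ visits $s$. We first show that the minimax regret against an adaptive adversary is
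$$\max_\pi\sum_s\min\bigl\{Tq^\pi(s),\,K^{1/3}(Tq^\pi(s))^{2/3}\bigr\},$$
up to horizon and logarithmic factors (Theorems 1 and 3). The upper bound implies both known-transition rates above and extends them to adaptive adversaries.

We next show that this formula is wrong for oblivious adversaries, which are the ones considered by Tsuchiya et al. The maximizing policy may randomize over many ways of routing the user. We give an algorithm that learns only logarithmically many routings at a time and evaluates the others from random subsamples of their states (Theorem 2).

A lower bound with time-invariant preferences (Theorem 4) matches this algorithm whenever $\log N$ is small. This covers every two-step kernel, every deterministic kernel, and every kernel with a bounded number of states at which the pair affects the transition.

On the block kernel, the oblivious regret is $\tilde\Theta(KT^{2/3})$ and the adaptive regret is $\tilde\Theta(K^{5/3}T^{2/3})$. The ratio is $\tilde\Theta(S^{1/6})$. For large $T$, no kernel has a larger ratio, up to horizon and logarithmic factors (Corollary 5).

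### 1.2 Related work

The closest work is Tsuchiya et al. (2025). Our first algorithm modifies theirs, and our lower bounds use the two-group preference matrices that they adapted from Saha et al. (2021). Recent near-optimal bounds for adversarial MDPs (Li and Tsuchiya, 2026; Zhang, 2026) concern loss feedback and the worst unknown kernel. Our question parallels the graph-by-graph analysis of feedback graphs (Alon et al., 2015; Kocák and Carpentier, 2023).

Power sums of occupancies appear as exploration objectives in Zhang et al. (2021). Our coefficient $\kappa^3$ is a variant of the $L_1$-coverability of Amortila et al. (2024).

Polynomial gaps between oblivious and adaptive adversaries are known for mistake bounds under bandit feedback (Filmus et al., 2024) and for memory in the experts problem (Peng and Rubinstein, 2023). The latter work also features small pools of experts and adversaries that spoil an expert once the learner has found it. Learning with few experts is further studied in arXiv:2612.28113. In our problem, the reward of a routing is itself the value of a learning problem that the learner has not solved.

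We use several standard tools:

- implicit exploration (Neu, 2015);
- multilevel Monte Carlo (Giles, 2008);
- exponential perturbations (Kalai and Vempala, 2005);
- the Prod update (Cesa-Bianchi et al., 2007) with sleeping experts (Freund et al., 1997);
- the log-barrier on occupancy measures (Lee et al., 2020).

## 2 Preliminaries

**Tabular MDPs.** The nonterminal states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, whose union $\mathcal S$ has size $S$. The actions are the pairs in $\mathcal A=[K]^2$, and we assume $K\ge4$. A known kernel $P$ moves the state forward by one layer, ending in a single terminal state.

A Markov policy $\pi$ has occupancy measure $q^\pi(s,a)$ and visit probabilities $q^\pi(s)$. The occupancy measures form a polytope $\Omega$. We write $\bar q(s)=\max_\pi q^\pi(s)$ and delete the states with $\bar q(s)=0$.

**Preferences and rewards.** In episode $t$, the adversary chooses $\mathsf P_t:\mathcal S\times\mathcal A\to[0,1]$ with $\mathsf P_t(s,(i,j))+\mathsf P_t(s,(j,i))=1$. The learner executes a Markov policy $\pi_t$, possibly chosen at random. At each visited $(s,a)$, it observes whether the left arm wins, which has probability $\mathsf P_t(s,a)$. The Borda scores, rewards, and losses are
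$$v_t(s,i)=\frac1K\sum_j\mathsf P_t(s,(i,j)),\qquad r_t(s,(i,j))=\frac{v_t(s,i)+v_t(s,j)}2,\qquad \ell_t=1-r_t.$$
For a fixed reward function, the *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$. The suboptimality of a policy is its expected sum of gaps.

**Regret.** Let $q_t=q^{\pi_t}$, $R_t=\sum_{u\le t}r_u$, and $\mathrm{OPT}_t=\max_{q\in\Omega}\langle q,R_t\rangle$. The regret is
$$\mathsf{Reg}_T=\mathrm{OPT}_T-\sum_{t=1}^T\langle q_t,r_t\rangle.$$
An *oblivious* adversary fixes all $\mathsf P_t$ in advance. An *adaptive* adversary may use the earlier trajectories and comparison outcomes. We denote the corresponding minimax values of $\mathbb E[\mathsf{Reg}_T]$ by $\mathfrak R^{\rm ob}_T(P)$ and $\mathfrak R^{\rm ad}_T(P)$. We write $\mathbb E_t$ for expectation given $\mathsf P_t$ and the history before episode $t$.

## 3 Complexity of a transition kernel

**Spread of a policy.** Let $f_k(n)=n(1+n/k)^{-1/3}$. This concave function is within a factor $2^{1/3}$ of $\min\{n,k^{1/3}n^{2/3}\}$. For $\mathcal B\subseteq\mathcal S$, define
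$$\Gamma_k(\mathcal B)=\max_\pi\sum_{s\in\mathcal B}f_k(Tq^\pi(s)),\qquad \Gamma=\Gamma_K(\mathcal S),\qquad \alpha=\max_{h,\pi}\sum_{s\in\mathcal S_h}q^\pi(s)^{2/3}.$$
Since $\sum_sq^\pi(s)=H$,
$$\Gamma\le\min\bigl\{HT,\ (H^2SK)^{1/3}T^{2/3},\ H\alpha K^{1/3}T^{2/3}\bigr\}.\tag{1}$$

Let $D$ be the maximum of $|Q^\pi(s,a;\ell)-Q^\pi(s,a';\ell)|$ over all $\pi,s,a,a'$ and all losses $\ell:\mathcal S\times\mathcal A\to[0,1]$. Then $1\le D\le H$, and $D=1$ if the transitions ignore the pair.

**Routings.** Two pairs are *equivalent* at $s$ if they have the same next-state distribution. A *routing* $\rho$ selects an equivalence class $\rho(s)$ at each state. All policies that play within these classes have the same visit probabilities $q_\rho(s)$. We identify routings that agree on the states they visit.

A routing is *essential* if some preference function, called its *certificate*, gives a positive gap to every $(s,a)$ with $q_\rho(s)>0$ and $a\notin\rho(s)$. Let $\mathcal E$ be the set of essential routings and $N=|\mathcal E|$. Some essential routing is always optimal (Lemma 8).

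We have $N\le K^2$ for $H=2$, and $N\le K^{2H}$ for deterministic kernels. If the pair affects the transition at only $j$ states, then $N\le K^{2j}$.

**Spread of a routing and coverage.** With $\nu$ ranging over distributions on $\mathcal S_h$, define
$$\beta=\max_{h}\max_{\rho\in\mathcal E}\sum_{s\in\mathcal S_h}q_\rho(s)^{2/3},\qquad \kappa^3=\max_h\min_\nu\max_\pi\sum_{s\in\mathcal S_h}\frac{q^\pi(s)^2}{\nu(s)},\qquad\omega=\max\{\beta,\kappa\}.$$
Both $\beta^3$ and $\kappa^3$ lie in $[1,S]$. The first measures the cost of learning within one routing. The second measures the cost of evaluating all routings.

**Large $T$.** Fix a certificate for each $\rho\in\mathcal E$. Let $\Delta\in(0,1]$ be a lower bound on the gaps required above and on all positive $q_\rho(s)$ with $\rho\in\mathcal E$. We call $T$ *large* if $T\ge(SK/\Delta)^C$, where $C$ is a sufficiently large universal constant.

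## 4 Adaptive adversaries

### 4.1 Algorithm design

We give each state its own exploration rate and learning rate, read off from the concave program defining $\Gamma_k$. Set $\iota_0=1+\log(SK^2)$ and $k=K\iota_0$, and let $q^\circ$ attain $\Gamma_k(\mathcal S)$. Define
$$w_s=f_k'(Tq^\circ(s)),\qquad\mathcal S_+=\{s:Tq^\circ(s)\ge k\},\qquad\gamma_s=\frac{w_s}{D^{2/3}},\qquad\eta_s=\frac{\iota_0}{D^{1/3}Tw_s}.$$
Let $\Omega_\gamma$ consist of the $q\in\Omega$ with $q(s,a)\ge\gamma_sq(s)/K^2$ on $\mathcal S_+\times\mathcal A$. The regularizer is
$$\psi(q)=\sum_{s\in\mathcal S_+}\sum_a\frac{q(s,a)}{\eta_s}\log\frac{q(s,a)}{\bar q(s)}.$$

> **Algorithm 1.** In each episode $t$:
>
> 1. Choose $q_t\in\arg\min_{q\in\Omega_\gamma}\{\langle q,\sum_{u<t}\hat\ell_u\rangle+\psi(q)\}$.
> 2. Execute the induced policy. At $s\in\mathcal S_+$, implement it by making a uniform comparison with probability $\gamma_s$ and using the residual distribution otherwise.
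> 3. Let $Y_t(s,i)$ indicate that a uniform comparison was made at $s$, with left arm $i$, and that this arm lost. On $\mathcal S_+$, set
> $$\hat c_t(s,i)=\frac{Y_t(s,i)}{\gamma_sq_t(s)/K+\eta_s},\qquad\hat\ell_t(s,(i,j))=\frac{\hat c_t(s,i)+\hat c_t(s,j)}2.$$
> Set $\hat\ell_t=0$ elsewhere.

### 4.2 Regret upper bound

**Theorem 1.** *For every kernel, every $T\ge1$, and every adaptive adversary, Algorithm 1 satisfies $\mathbb E[\mathsf{Reg}_T]\le13(D\iota_0)^{1/3}\Gamma$.*

The proof is in Appendix B. By (1), the cases $D\le H$ and $D=1$ give the two worst-case rates quoted in Section 1.

**Proof overview.** The optimality of $q^\circ$ bounds $T\sum_sq^\pi(s)w_s$ for all policies at once. This controls the exploration cost and the range of $\psi$. It also controls the estimation error of a comparator that is chosen after the interaction.

## 5 Oblivious adversaries

### 5.1 Algorithm design

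For a function $F$ on $\mathcal S\times\mathcal A$, let
$$U_\rho(F)=\sum_sq_\rho(s)\max_{a\in\rho(s)}F(s,a).$$
This map is monotone, subadditive, and $H$-Lipschitz in the supremum norm. The algorithm tracks a proxy for $U_\rho(R_t)$ for every $\rho\in\mathcal E$, but trains policies only within a small *pool* of routings.

With universal constants $C_0,C_1,C_2$, chosen in this order, set
$$\iota=\log(SKNT),\qquad\epsilon=\omega(HK/T)^{1/3},\qquad\zeta=\epsilon S\iota^2/\Delta,\qquad J=\lceil\log_2(1/\epsilon)\rceil,$$
$$L=\lceil5\iota\rceil,\qquad\delta=C_1H\iota\epsilon T,\qquad B=2\delta+H+7H\epsilon T,\qquad p_0=\frac{\Delta}{C_2SK^2}.$$

**Streams of comparisons.** A *stream* at $s$ with accuracy $e\in(0,1]$ has rate $n(e)=C_0K\iota/(e^2T)$. In each episode it is open or closed, as determined by the past. An open stream *fires* with probability exactly $n(e)$: a uniform pair is compared at $s$, and the outcome is assigned to that stream. At most one stream fires per episode.

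The stream estimates $v_t(s,i)$ by $G(e):=K/n(e)$ if it fires and $i$ wins as the left arm, and by zero otherwise. Averaging over the two arms of a pair gives its estimate $\hat r_t(s,a)\in[0,G(e)]$. This estimate is unbiased when the stream is open.

**Reaching the states.** Each state has an always-open *coarse* stream of accuracy $\zeta$, with estimates $\hat r^{\rm c}_t$. These define a *guide* policy with occupancy measure
$$\tilde q_t=\arg\max_{q\in\Omega}\Bigl\{\Bigl\langle q,\sum_{u<t}\hat r^{\rm c}_u\Bigr\rangle+\zeta T\sum_{s,a}\log q(s,a)\Bigr\}.\tag{2}$$
A state is *available* in episode $t$ if $\tilde q_t(s)\ge p_0$. Let $a_t(s)$ be the indicator of this event. For episodes in which a state is unavailable, we use the coarse estimates and add a one-time bonus:
$$O_t(s,\cdot)=\sum_{u\le t}(1-a_u(s))\hat r_u^{\rm c}(s,\cdot)+\zeta T\,\mathbb 1[\exists u\le t:a_u(s)=0],$$
$$\bar R_t(s,\cdot)=O_t(s,\cdot)+\sum_{u\le t}a_u(s)r_u(s,\cdot).$$
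The learner knows $O_t$ and aims to estimate $U_\rho(\bar R_t)$.

**Evaluating the routings.** On each layer, let $\nu$ attain the minimum in the definition of $\kappa$. For $l\in[J]$, draw independent Bernoulli variables $I_{s,l}$ with means
$$\sigma_{s,l}=\min\{1,\ \kappa^3\nu(s)4^{-l}/\epsilon^2\},$$
and set $I_{s,J+1}=0$. The *scouting* stream $(s,l)$ has accuracy $2^{-l}$. It is *used* if $I_{s,l}=1$ or $I_{s,l+1}=1$. It is open when it is used and $s$ is available.

Let $\bar R^l_t(s,\cdot)$ be $O_t(s,\cdot)$ plus the cumulative estimate of this stream, with $\bar R^0_t=O_t$. Put $M^l_{\rho,t}(s)=\max_{a\in\rho(s)}\bar R^l_t(s,a)$. Call $(s,l)$ *admissible* for $\rho$ if $\sigma_{s,l}=1$ or $q_\rho(s)2^{-l}\le\epsilon\sigma_{s,l}$. The multilevel estimate is
$$\hat U_\rho(t)=\sum_sq_\rho(s)\Bigl(M^0_{\rho,t}(s)+\sum_{l:\,(s,l)\text{ admissible}}\frac{I_{s,l}}{\sigma_{s,l}}\bigl(M^l_{\rho,t}(s)-M^{l-1}_{\rho,t}(s)\bigr)\Bigr).\tag{3}$$

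**The pool.** Draw independent exponential variables $\xi_\rho$ with mean $B$. Put $W_\rho(t)=\hat U_\rho(t)+\xi_\rho$ and $W^*(t)=\max_\rho W_\rho(t)$. The pool is
$$\mathcal P_t=\{\rho\in\mathcal E:W_\rho(t-1)\ge W^*(t-1)-B\},$$
truncated to its top $L$ members if necessary. A *stay* of $\rho$ is a maximal interval of episodes during which it belongs to the pool.

**Training within the pool.** We use the following procedure $\mathrm{Prod}(e)$ for experts with gains in $[0,G(e)]$. An expert receives weight $1$ whenever it enters, and is discarded when it leaves. The distribution $p_t$ is proportional to the current weights. After observing gains $g_t$, the weight of expert $j$ is multiplied by $1+e(g_t(j)-\langle p_t,g_t\rangle)/G(e)$.

Each $(\rho,s)$ with $q_\rho(s)>0$ has a *training* stream of accuracy $\epsilon_{\rho,s}=\epsilon/(\beta q_\rho(s)^{1/3})$. It is open when $\rho\in\mathcal P_t$ and $s$ is available. Its estimates $\hat r^\rho_t(s,\cdot)$ feed a copy of $\mathrm{Prod}(\epsilon_{\rho,s})$ over the pairs in $\rho(s)$, restarted at each stay. These copies define a policy $\pi_t^\rho$.

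A master copy of $\mathrm{Prod}(\epsilon)$ maintains a distribution $p_t$ on $\mathcal P_t$, using the gains
$$\hat g_t(\rho)=\sum_sq_\rho(s)\langle\pi_t^\rho(\cdot\mid s),\hat r^\rho_t(s,\cdot)\rangle.$$

> **Algorithm 2.** Draw $I$ and $\xi$ once. Set $\lambda_0=\sum_sn(\zeta)/\bar q(s)$ and $\lambda=(6+LH)S\,n(\epsilon)/p_0$. In each episode, take exactly one of the following options, then update all estimates and weights.
>
> 1. For each $s$, with probability $n(\zeta)/\bar q(s)$: execute a policy that maximizes the probability of reaching $s$ and is uniform at $s$. The coarse stream fires if $s$ is reached.
> 2. With total probability $\lambda$: execute the guide. Out of this probability, allocate $n/\tilde q_t(s)$ to each open scouting or training stream of rate $n$ at $s$. If that stream is selected, make the guide uniform at $s$. The stream fires if $s$ is reached.
> 3. With probability $1-\lambda_0-\lambda$: draw $\rho\sim p_t$ and execute $\pi_t^\rho$.

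### 5.2 Regret upper bound

**Theorem 2.** *For every kernel, every large $T$, and every oblivious adversary, Algorithm 2 satisfies*
$$\mathbb E[\mathsf{Reg}_T]=O\bigl(H^{4/3}\log^2(SKNT)\,\omega K^{1/3}T^{2/3}\bigr).$$

The proof is in Appendix C.

**Technical and proof overview.** Estimate (3) examines many states roughly and few states accurately. It evaluates all routings with $\tilde O(HK\kappa^3/\epsilon^2)$ comparisons. The guide makes the required visits cheap, because it has small regret and covers every nearly optimal routing.

The main difficulty is that the pool may change very often, and every new stay restarts training. We show that the restarts pay for themselves. Starting at time $T$, follow the leader backward until it entered the pool, switch to the leader at that time, and repeat. Each routing on this path, except the earliest, starts $B$ behind the leader and ends as the leader. It therefore gains $B$ on the leading score, which covers its training cost.

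## 6 Regret lower bounds

**Theorem 3.** *For every kernel and every $T\ge1$,*
$$\mathfrak R^{\rm ad}_T(P)\ge\frac1{288}\max_h\Gamma_K(\mathcal S_h)\ge\frac{\Gamma}{288H}.$$
*For $T\ge K(2S)^{3/2}$, we also have $\mathfrak R^{\rm ad}_T(P)=\Omega(\alpha K^{1/3}T^{2/3})$.*

**Theorem 4.** *For every kernel and every large $T$, $\mathfrak R^{\rm ob}_T(P)=\Omega(\omega K^{1/3}T^{2/3})$, even if the preferences do not change over time.*

**Corollary 5.** *For every kernel and every large $T$,*
$$\mathfrak R^{\rm ad}_T(P)/\mathfrak R^{\rm ob}_T(P)=O\bigl(H^{4/3}\log^{1/3}(SK)\,S^{1/6}\bigr).$$
*For the block kernel, where $S=K^4+1$, and all $T$ above a fixed polynomial in $K$,*
$$\mathfrak R^{\rm ad}_T(P)=\Omega(K^{5/3}T^{2/3}),\qquad\mathfrak R^{\rm ob}_T(P)=O(KT^{2/3}\log^2T).$$

The next result shows that Theorem 2 needs some power of $\log N$.

**Proposition 6.** *There is a kernel with $H=3$, $S=O(K^4)$, $\Delta=K^{-2}$, $\omega=K^{2/3}$, and $\log N\le2K^2\log K$ such that $\mathfrak R^{\rm ob}_T(P)=\Omega(K^{5/3}T^{2/3})$ for large $T$.*

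All four proofs are in Appendix D.

**Hard instances.** Call the first $\tilde K=\lfloor K/2\rfloor$ arms *good* and the others *bad*, and let $\theta=1-\tilde K/K\ge1/2$. Fix a layer $h$. At $s\in\mathcal S_h$, a good arm beats a bad arm with probability $1/2+u_s$, where $u_s\in[1/8,1/4]$. All other comparisons there are fair. Unless stated otherwise, $u_s=1/8$ and all comparisons in other layers are fair.

A good arm has score $1/2+\theta u_s$. A pair in layer $h$ that contains a bad arm is *costly*: its gap is at least $1/16$.

*Marking* a good arm with size $\epsilon_s\le1/8$ raises its win probability against every bad arm by $\epsilon_s$. Its score rises by $\theta\epsilon_s$, and only costly comparisons can reveal the mark.

**Proof overview.** The adaptive adversary marks an arm at every state, and switches the mark off once its posterior probability becomes noticeably large. The learner can then neither exploit the marks nor afford to remove them. For Theorem 4, we obtain $\beta$ by forcing one essential routing. We obtain $\kappa$ by placing marks along a random routing.

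## 7 Conclusion and future work

This paper determined, up to horizon and logarithmic factors, the adaptive minimax regret of every known kernel. It did the same for the oblivious minimax regret, for large $T$, when $\log N$ is small. Together these results identify the largest possible price of adaptivity.

Several questions remain. First, our bounds leave a factor $H^{4/3}$. Second, we do not determine the oblivious regret when $\log N$ is large, and Proposition 6 shows that a different formula is needed there. Third, Algorithm 2 enumerates routings, and its guarantee requires $T$ to be polynomially large in $SK/\Delta$. Finally, kernel-dependent bounds under unknown transitions remain open.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been independently verified.

## Appendix A. Properties of the complexity measures

**Lemma 7.** *Let $q^\circ$ attain $\Gamma_k(\mathcal B)$. Put $w_s=f_k'(Tq^\circ(s))\in(0,1]$ and $\Lambda=T\sum_{s\in\mathcal B}q^\circ(s)w_s$. Then:*

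1. *$T\sum_{s\in\mathcal B}q^\pi(s)w_s\le\Lambda$ for every $\pi$, and $\frac23\Gamma_k(\mathcal B)\le\Lambda\le\Gamma_k(\mathcal B)$.*
2. *$Tq^\circ(s)w_s^3\le k$.*
3. *If $Tq^\circ(s)<k$, then $w_s>1/2$. Otherwise, $k/w_s^2\le5f_k(Tq^\circ(s))$.*

*Proof.* With $x=n/k$, we have $f_k'(n)=(1+2x/3)(1+x)^{-4/3}$. This function is decreasing and lies between $\frac23(1+x)^{-1/3}$ and $(1+x)^{-1/3}$. These bounds and first-order optimality give parts 1 and 2.

For part 3, note that $f_k'(k)>1/2$. For $x\ge1$, we have $k/f_k'(n)^2\le\frac94\frac{1+x}xf_k(n)\le5f_k(n)$. ∎

**Lemma 8.** *For every preference function, some optimal policy follows an essential routing. In particular, $\mathrm{OPT}_t=\max_{\rho\in\mathcal E}U_\rho(R_t)$. On each layer, the visit probabilities of any policy are a convex combination of the $q_\rho$ with $\rho\in\mathcal E$.*

*Proof.* Fix a deterministic policy $\pi$ and inequivalent pairs $a,a'$ at $s$. Choose $y$ with $P(y\mid s,a)\ne P(y\mid s,a')$. The difference $Q^\pi(s,a;r)-Q^\pi(s,a';r)$ is affine in the preference function. Its only term depending on the preferences at $y$ is a nonzero multiple of $r(y,\pi(y))$, which is nonconstant because $K\ge3$.

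Hence, outside finitely many hyperplanes, the optimal pairs at each state are all equivalent, and their classes form an essential routing. The first claim follows by continuity. It applies to $R_t/t$, which is the reward of the averaged preference function.

For the last claim, take the unmarked instance of Section 6 with an arbitrary $u\in[1/8,1/4]^{\mathcal S_h}$. Its optimal value is $H/2+\theta\max_\pi\sum_sq^\pi(s)u_s$. A policy following $\rho$ earns at most $H/2+\theta\sum_sq_\rho(s)u_s$. So an essential routing maximizes $\sum_sq(s)u_s$. Scaling and shifting extend this to every vector $u$, and the separation theorem completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $\Gamma'=\Gamma_k(\mathcal S)\le\iota_0^{1/3}\Gamma$. Lemma 7 gives
$$W:=\max_{q\in\Omega}\sum_{s\in\mathcal S_+}\frac{q(s)}{\eta_s}\le\frac{D^{1/3}\Gamma'}{\iota_0},\qquad X:=T\sum_{s\in\mathcal S_+}\frac{\eta_sK}{\gamma_s}\le5D^{1/3}\Gamma'.$$

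**Regret decomposition.** At each $s\in\mathcal S_+$, mix the best policy in hindsight with the uniform policy, using weight $\gamma_s$. Let $q^*\in\Omega_\gamma$ be the resulting occupancy measure. By the performance difference lemma, this change costs at most $DT\sum_{s\in\mathcal S_+}q^*(s)\gamma_s\le D^{1/3}\Gamma'$.

Since $w_s>1/2$ outside $\mathcal S_+$, the learner's total loss there is at most $2\Gamma'$. Let $\ell_t^+$ equal $\ell_t$ on $\mathcal S_+$ and zero elsewhere. Then
$$\mathsf{Reg}_T\le3D^{1/3}\Gamma'+\sum_t\langle q_t,\ell_t^+-\hat\ell_t\rangle+\sum_t\langle q_t-q^*,\hat\ell_t\rangle+\sum_t\langle q^*,\hat\ell_t-\ell_t^+\rangle.\tag{4}$$

**Bias.** Write $c_t=1-v_t$ and $p=\gamma_sq_t(s)/K$. Then
$$\mathbb E_t[\hat c_t(s,i)]=\frac{p\,c_t(s,i)}{p+\eta_s},\qquad\mathbb E_t[\hat c_t(s,i)^2]=\frac{p\,c_t(s,i)}{(p+\eta_s)^2}.\tag{5}$$
Since $q_t(s)/(p+\eta_s)\le K/\gamma_s$, the first sum in (4) has expectation at most $X$.

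**Regularized leader.** The Bregman divergence of $\psi$ is a weighted unnormalized relative entropy. Apply first-order optimality of $q_t$, and then minimize over each nonnegative coordinate separately. This shows that adding $\hat\ell_t$ raises the minimum in Step 1 by at least
$$\sum_{s\in\mathcal S_+,a}\frac{q_t(s,a)}{\eta_s}\bigl(1-\mathrm e^{-\eta_s\hat\ell_t(s,a)}\bigr)\ge\langle q_t,\hat\ell_t\rangle-\frac12\sum_{s,a}\eta_sq_t(s,a)\hat\ell_t(s,a)^2.$$
We have $\psi\le0$. Using $x\log(y/x)\le y$ with $y=\bar q(s)/(SK^2)$ gives $-\psi\le\iota_0W$. Summing over $t$ and using (5), the second sum in (4) has expectation at most $\iota_0W+X/2$.

**Comparator error.** We have $0\le\eta_s\hat c_t\le1$, and $\mathrm e^x\le1+x+x^2$ on $[0,1]$. By (5),
$$\mathbb E_t[\mathrm e^{\eta_s\hat c_t(s,i)}]\le1+\eta_sc_t(s,i)\frac{p(p+2\eta_s)}{(p+\eta_s)^2}\le\mathrm e^{\eta_sc_t(s,i)}.$$
Therefore $Z=\max_{s\in\mathcal S_+,i}\bigl(\eta_s\sum_t(\hat c_t-c_t)(s,i)\bigr)_+$ satisfies $\mathbb E[\mathrm e^Z]\le1+SK$, and so $\mathbb E[Z]\le\iota_0$. The third sum in (4) is at most $ZW$, whatever $q^*$ is.

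Altogether, $\mathbb E[\mathsf{Reg}_T]\le3D^{1/3}\Gamma'+\frac32X+2\iota_0W\le13D^{1/3}\Gamma'$. ∎

## Appendix C. Proof of Theorem 2

We use two standard results.

- **Freedman's inequality** (Freedman, 1975). A martingale starting at zero, with increments bounded in absolute value by $b$ and total conditional variance at most $V$, ever leaves $(-x,x)$ with probability at most $2\exp(-x^2/(2V+2bx/3))$.
- **Strongly convex regularization** (Shalev-Shwartz, 2012, Section 2.5). Follow-the-regularized-leader with linear gains $g_t$ and a regularizer $\phi$ that is $\mu$-strongly convex in $\|\cdot\|_2$ has regret at most $\phi(q)-\min\phi+\sum_t\|g_t\|_2^2/\mu$ against $q$.

### C.1 Feasibility and concentration

Lemma 8 gives $\bar q(s)\ge\Delta$. Hence each of $\zeta,\lambda_0,\lambda,\epsilon_{\rho,s}$ is at most $(SK\iota/\Delta)^{O(1)}T^{-1/3}$. Since $\log N\le2S\log K$, all of them are at most $1/2$ for large $T$. Also $J\le\iota$ and $\epsilon T\ge1$.

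All scouting streams together have rate at most $6Sn(\epsilon)$. The training streams of one routing have total rate at most $H\beta^3n(\epsilon)\le HSn(\epsilon)$. The allocation in Option 2 is therefore feasible.

**Lemma 9.** *With probability at least $1-1/T$, every stream of accuracy $e$ satisfies*
$$\Bigl|\sum_{t\in\mathcal I}\bigl(\hat r_t(s,a)-r_t(s,a)\mathbb 1[\text{open at }t]\bigr)\Bigr|\le eT$$
*for every pair $a$ and every interval $\mathcal I$. On the same event, the bound holds for the coarse streams with the sum restricted to episodes with $a_t(s)=0$. In particular,*
$$R_t\le\bar R_t\le R_t+2\zeta T\quad\text{for all }t.\tag{6}$$

*Proof.* Apply Freedman's inequality with $b=G(e)$, $V=TG(e)$, and $x=eT/2$. Each failure probability is at most $2\mathrm e^{-C_0\iota/10}$, and there are at most $SK^2(2+J+N)$ martingales. A large enough $C_0$ gives the claim. ∎

### C.2 Estimated values and the pool size

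**Lemma 10.** *With probability at least $1-4/T$, all of the following hold:*

1. *$|\hat U_\rho(t)-U_\rho(\bar R_t)|\le\delta$ for all $\rho$ and $t$.*
2. *$\xi_{\max}:=\max_\rho\xi_\rho\le B\iota$.*
3. *The pool is never truncated.*

*Proof.* Let $\mathcal Y$ record, for each episode, which coarse or scouting stream fired, if any, and its observation. The adversary is oblivious, and every open stream fires with exactly its rate. So, given the entire past, the law of the next entry depends only on $I$ and on the earlier coarse entries.

This has two consequences. First, $(I,\mathcal Y)$ is independent of $\xi$. Second, we may generate $\mathcal Y$ by drawing a record $\mathcal Y^+$ in which all scouting streams are used, independently of $I$, and then erasing the unused streams.

*Part 1.* By the proof of Lemma 9, with probability at least $1-1/T$ the record $\mathcal Y^+$ satisfies $\|\bar R^l_t-\bar R_t\|_\infty\le2^{-l}T$ for all $t$ and $0\le l\le J$. Condition on such a record, and fix $\rho$ and $t$. Then $|M^l_{\rho,t}(s)-M^{l-1}_{\rho,t}(s)|\le3\cdot2^{-l}T$. The definition of $\kappa$ gives
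$$\sum_{(s,l):\,\sigma_{s,l}<1}\frac{q_\rho(s)^24^{-l}}{\sigma_{s,l}}\le HJ\epsilon^2.\tag{7}$$

If all levels were admissible, the expectation of (3) would telescope to $U_\rho(\bar R^J_t)$, which is within $H\epsilon T$ of $U_\rho(\bar R_t)$. An inadmissible $(s,l)$ satisfies
$$q_\rho(s)2^{-l}\le\frac{q_\rho(s)^24^{-l}}{\epsilon\sigma_{s,l}}.$$
By (7), omitting these terms changes the expectation by at most $3HJ\epsilon T$.

The random terms of (3) are independent. After centering, they are bounded by $3\epsilon T$, by admissibility. Their total variance is at most $9HJ\epsilon^2T^2$, by (7). Freedman's inequality bounds their sum by $O(\epsilon T(\sqrt{HJ\iota}+\iota))$ for all $\rho$ and $t$, except with probability $1/T$. This proves part 1 for a suitable $C_1$.

*Part 2.* The failure probability is at most $N\mathrm e^{-\iota}\le1/T$.

*Part 3.* Assume $N>L$ and fix $t$. Condition on $(I,\mathcal Y)$, on the set of the $L$ highest-scoring routings, and on the scores of all the others. Let $w$ be the largest of those other scores.

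The top $L$ scores are then independent, each conditioned to exceed $w$. By memorylessness, each exceeds $w+B$ with probability at least $1/\mathrm e$. Truncation requires that none does, which has probability at most $(1-1/\mathrm e)^L\le T^{-2}$. A union bound over $t$ completes the proof. ∎

Let $\mathcal G$ be the intersection of the events in Lemmas 9 and 10.

### C.3 The guide

**Lemma 11.** *The guide satisfies*
$$\mathrm{OPT}_T-\mathbb E\sum_t\langle\tilde q_t,r_t\rangle=O(SK^2\zeta T\log T).$$
*On $\mathcal G$, if $\rho\in\mathcal P_t$ and $q_\rho(s)>0$, then $s$ is available in episode $t$ and, for $t\ge2$, in episode $t-1$.*

*Proof.* The regularizer $-\zeta T\sum_{s,a}\log q(s,a)$ is $\zeta T$-strongly convex. Compare with $(1-1/T)q^*+\tilde q_1/T$, where $q^*$ attains $\mathrm{OPT}_T$. This costs at most $H$, and the regularizer term is at most $SK^2\zeta T\log T$. The coarse estimates are unbiased, and
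$$\mathbb E\|\hat r^{\rm c}_t\|_2^2\le SK^2G(\zeta)\le SK^2\zeta^2T.$$
The first claim follows.

On $\mathcal G$, the definition of the pool, Lemma 10, and (6) give
$$U_\rho(R_{t-1})\ge\mathrm{OPT}_{t-1}-B-\xi_{\max}-2\delta-2H\zeta T=\mathrm{OPT}_{t-1}-O(H\zeta T).$$
The same bound holds one episode earlier, at an extra cost of $H$.

For a positive $\tau\in\{t-1,t\}$, let $q$ be the occupancy measure of a policy that follows $\rho$ and attains $U_\rho(R_{\tau-1})$. First-order optimality in (2) and Lemma 9 give
$$\sum_{s,a}\frac{q(s,a)}{\tilde q_\tau(s,a)}\le SK^2+\frac{\langle\tilde q_\tau-q,\sum_{u<\tau}\hat r^{\rm c}_u\rangle}{\zeta T}\le SK^2+O(H)\le C_2SK^2$$
for a suitable $C_2$. Thus $\tilde q_\tau(s)\ge q_\rho(s)/(C_2SK^2)\ge p_0$. ∎

### C.4 Reward of the pool

**Lemma 12.** *Run $\mathrm{Prod}(e)$ with $e\le1/2$ and at most $\exp(2\iota)$ entries of experts in total. Suppose that an interval $\mathcal I$ starts when expert $j$ enters and that $j$ is present throughout it. Then*
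$$\sum_{t\in\mathcal I}\langle p_t,g_t\rangle\ge(1-2e)\sum_{t\in\mathcal I}g_t(j)-eT.$$

*Proof.* An update preserves the total weight, so no weight exceeds $\exp(2\iota)$. Put $\bar g_t=\langle p_t,g_t\rangle$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(g_t(j)-\bar g_t)^2\le G(e)(g_t(j)+\bar g_t)$. For $C_0\ge2$, this gives
$$(1-e)\sum_{t\in\mathcal I}g_t(j)-(1+e)\sum_{t\in\mathcal I}\bar g_t\le\frac{2\iota G(e)}e\le eT.$$
Rearranging completes the proof. ∎

**Lemma 13.** *On $\mathcal G$, the master satisfies $\sum_t\langle p_t,\hat g_t\rangle\ge\mathrm{OPT}_T-B(1+\iota)$.*

*Proof.* Let $(t',t]$ be an initial part of a stay of $\rho$. By Lemma 11, its training streams are open throughout. By Lemmas 9 and 12, the copy at $s$ has estimated gain at least
$$\max_{a\in\rho(s)}(R_t-R_{t'})(s,a)-4\epsilon_{\rho,s}T.$$
Since $\sum_sq_\rho(s)\epsilon_{\rho,s}\le H\epsilon$, the gains $\hat g_u(\rho)$ over this interval sum to at least $U_\rho(R_t-R_{t'})-4H\epsilon T$.

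At most one stream fires per episode, so every gain of the master is at most $\max_{\rho,s}q_\rho(s)G(\epsilon_{\rho,s})\le G(\epsilon)$. The master has at most $NT$ entries. Lemma 12 therefore gives
$$\sum_{u\in(t',t]}\langle p_u,\hat g_u\rangle\ge U_\rho(R_t-R_{t'})-7H\epsilon T.\tag{8}$$

We now partition $[T]$ backward, starting with $t=T$. Let $\rho$ attain $W^*(t-1)$, so that $\rho\in\mathcal P_t$. Let $t'+1$ be the first episode of its current stay. Record the interval $(t',t]$, and continue from $t'$ if $t'\ge1$.

Suppose that $t'\ge1$. Then $\rho\notin\mathcal P_{t'}$, so $W_\rho(t'-1)<W^*(t'-1)-B$. By Lemma 11, $R$ and $\bar R$ have the same increments on the states of $\rho$ in episodes $t',\dots,t$. Subadditivity and Lemma 10 give
$$\begin{aligned}U_\rho(R_t-R_{t'})&\ge U_\rho(\bar R_{t-1})-U_\rho(\bar R_{t'-1})-H\\&\ge W^*(t-1)-W^*(t'-1)+B-2\delta-H.\end{aligned}$$
By the choice of $B$, the right-hand side of (8) is at least $W^*(t-1)-W^*(t'-1)$.

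For the interval with $t'=0$, we have
$$U_\rho(R_t)\ge U_\rho(\bar R_{t-1})\ge W^*(t-1)-\xi_{\max}-\delta.$$
Summing (8) over the partition gives
$$\sum_t\langle p_t,\hat g_t\rangle\ge W^*(T-1)-\xi_{\max}-\delta-7H\epsilon T.$$
Finally, (6) and Lemma 8 give $W^*(T-1)\ge\mathrm{OPT}_T-H-\delta$. ∎

### C.5 Regret bound

We bound the contribution of each option, using $HK\omega^3/\epsilon^2=\epsilon T$.

**Option 1** costs at most $\lambda_0HT\le C_0SHK\iota/(\Delta\zeta^2)=O(\epsilon T)$.

**Option 2** without modifications of the guide costs $\lambda$ times the bound in Lemma 11. This is $(SK\iota/\Delta)^{O(1)}T^{1/3}$, which is at most $\epsilon T$ for large $T$.

Making the guide uniform at $s$ loses at most $H\tilde q_t(s)$. So an open stream of rate $n$ adds at most $Hn$ per episode. Stream $(s,l)$ is used with probability at most $2\sigma_{s,l}$. The total added cost is thus at most
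$$HT\Bigl(\sum_{s,l}2\sigma_{s,l}n(2^{-l})+LH\beta^3n(\epsilon)\Bigr)\le\frac{C_0H^2K\iota(2J\kappa^3+L\beta^3)}{\epsilon^2}=O(H\iota^2\epsilon T).$$

**Option 3** is taken with a fixed probability. Since closed streams report zero, $\mathbb E_t[\hat g_t(\rho)]$ is at most the reward of $\pi_t^\rho$. The estimated gains are nonnegative, and $\mathbb P(\mathcal G)\ge1-5/T$. By Lemma 13, this option costs at most $B(1+\iota)+5H=O(H\iota^2\epsilon T)$.

Adding the three bounds and substituting $\epsilon$ proves Theorem 2. ∎

## Appendix D. Proofs of the regret lower bounds

Let $y^\pi(s,i)$ be the probability that a uniformly chosen side of a pair drawn from $\pi(\cdot\mid s)$ is $i$, and write $y_t=y^{\pi_t}$. Let $n_s$ count the costly comparisons at $s$.

Let $r^0$ be the unmarked reward, and suppose that $s$ carries mark $m_s$ with size $\epsilon_s$. Marking lowers the scores of bad arms and leaves the other good arms unchanged. Hence
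$$\langle q^\pi,r\rangle\le\langle q^\pi,r^0\rangle+\theta\sum_{s\text{ marked}}\epsilon_sq^\pi(s)y^\pi(s,m_s),\tag{9}$$
with equality if $\pi$ plays no costly pair.

Every comparison probability $x$ in layer $h$ satisfies $x(1-x)\ge1/10$. In particular, one comparison affected by a mark contributes at most $10\epsilon_s^2$ to the KL divergence.

### D.1 Adaptive adversaries (Proof of Theorem 3)

**The adversary.** Fix $h$, and apply Lemma 7 with $\mathcal B=\mathcal S_h$ and $k=K$. Set $\epsilon_s=w_s/24$. Draw the marks $m_s$ independently and uniformly from the good arms.

Let $p_t(s,\cdot)$ be the posterior of $m_s$, computed from the outcomes at $s$ before episode $t$. A good arm $i$ is *active* at $s$ in episode $t$ if $p_u(s,i)\le3/(2\tilde K)$ for all $u\le t$. The adversary applies the mark exactly when $m_s$ is active.

These definitions are recursive, and the active sets are functions of the observed history. The likelihood therefore factors over states. Hence $p_t(s,\cdot)$ is the conditional law of $m_s$ given everything the learner knows.

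**The learner's gain.** An active arm has posterior probability at most $3/4$. By (9) and Lemma 7, the learner's expected reward exceeds the unmarked optimum by at most
$$\frac34\cdot\frac{\theta\Lambda}{24}-\frac1{16}\sum_s\mathbb E[n_s].\tag{10}$$

**Probability of removing a mark.** Fix $s$ and omit it from the posterior. The posterior changes only when an active arm $i$ is compared with a bad arm. If $x$ is the predicted win probability, Bayes' rule gives
$$\sum_j\operatorname{Var}(p_{t+1}(j))=\frac{\epsilon_s^2p_t(i)^2}{x(1-x)}\Bigl((1-p_t(i))^2+\sum_{j\ne i}p_t(j)^2\Bigr)\le\frac{45\epsilon_s^2}{\tilde K^2},$$
where the variances are conditional on the past and on the compared pair.

Let $\tau_i$ be the first episode in which $i$ is inactive, capped at $T+1$. For $p\ge3/(2\tilde K)$, we have $p\le6\tilde K(p-1/\tilde K)^2$. The posterior is a martingale, and $\tilde K\ge K/3$. Optional stopping therefore gives
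$$\begin{aligned}\mathbb P(\tau_{m_s}\le T)&=\sum_i\mathbb E\bigl[p_{\tau_i}(i)\mathbb 1[\tau_i\le T]\bigr]\\&\le6\tilde K\sum_i\mathbb E\bigl[(p_{T+1}(i)-1/\tilde K)^2\bigr]\le\frac{810\epsilon_s^2}K\mathbb E[n_s].\end{aligned}$$

**The comparator's gain.** Consider the policy that follows $q^\circ$ up to layer $h$ and then plays $(m_s,m_s)$. Its expected reward exceeds the unmarked optimum by at least
$$\theta T\sum_sq^\circ(s)\epsilon_s\,\mathbb P(\tau_{m_s}>T)\ge\frac{\theta\Lambda}{24}-\frac{810}{24^3}\sum_s\mathbb E[n_s],$$
where we used part 2 of Lemma 7. Since $810/24^3<1/16$, subtracting (10) leaves at least
$$\theta\Lambda/96\ge\Gamma_K(\mathcal S_h)/288.$$
The second inequality of the theorem follows from $\Gamma\le\sum_h\Gamma_K(\mathcal S_h)$.

For the last claim, take a layer and a policy attaining $\alpha\ge1$. States with $q^\pi(s)^{2/3}<1/(2S)$ contribute at most $1/2$ to $\alpha$. All other states satisfy $Tq^\pi(s)\ge K$, and hence $f_K(Tq^\pi(s))\ge(K/2)^{1/3}(Tq^\pi(s))^{2/3}$. ∎

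### D.2 Oblivious adversaries (Proof of Theorem 4)

**Lemma 14.** *Let $\mathbb P_0$ be a law, and let $\mathbb P_j$ be alternatives with a random index $j$. Write $\operatorname{avg}_j$ for expectation over this index. Let $n\ge0$ and $X_j\in[0,1]$ be random variables with*
$$\operatorname{avg}_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\chi\,\mathbb E_0[n],\qquad\operatorname{avg}_j\mathbb E_0[X_j]\le\tfrac12.$$
*Then, for every $b\ge0$,*
$$\tfrac1{16}\mathbb E_0[n]+b\operatorname{avg}_j\mathbb E_j[1-X_j]\ge\min\{1/(128\chi),\ b/4\}.$$

*Proof.* If $\mathbb E_0[n]\ge1/(8\chi)$, the first term suffices. Otherwise, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. Then $\operatorname{avg}_j\mathbb E_j[X_j]\le3/4$. ∎

**Forcing a routing.** Let $(h,\rho)$ attain $\beta$. Let $\mathsf P$ be the certificate of $\rho$, with optimal values $V^*\in[0,H]$, and put $\tau=1/(16H)$. Before layer $h$, use the preferences $\frac12+\tau(\mathsf P-\frac12)$. In layer $h$, take $u_s=\frac18+\tau V^*(s)/\theta$.

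The optimal values in layer $h$ then equal $\tau V^*$ plus a constant. So the gaps in earlier layers are $\tau$ times those of the certificate.

Suppose that $\pi$ departs from $\rho$ before layer $h$ with probability $d_\pi$. Its expected sum of gaps in those layers is at least $\tau\Delta d_\pi$. Also,
$$\sum_{s\in\mathcal S_h}(q^\pi(s)-q_\rho(s))_+\le d_\pi.$$

**The bound with $\beta$.** Treat each $s\in\mathcal S_h$ with $q_\rho(s)>0$ independently. With probability $1/2$, leave it unmarked. Otherwise, mark a uniform good arm with size $\epsilon_s=(K/(Tq_\rho(s)))^{1/3}$.

For large $T$, we have $\epsilon_s\le\tau\Delta$. The cost of departing from $\rho$ thus pays for replacing $q^\pi$ by $q_\rho$ in the sum in (9). Compare with the policy that is optimal for $r^0$ before layer $h$ and then plays the marked arms, or good arms at unmarked states. For every choice of marks,
$$\mathbb E[\mathsf{Reg}_T]\ge\sum_s\frac{\mathbb E[n_s]}{16}+\sum_{s\text{ marked}}\theta Tq_\rho(s)\epsilon_s\,\mathbb E\Bigl[1-\frac1T\sum_ty_t(s,m_s)\Bigr].$$

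Fix $s$ and the marks at the other states. Apply Lemma 14 with $n=n_s$ and
$$X_m=\frac1T\sum_ty_t(s,m),\qquad\chi=\frac{10\epsilon_s^2}{\tilde K},\qquad b=\theta Tq_\rho(s)\epsilon_s=\frac{\theta K}{\epsilon_s^2}.$$
Its hypotheses follow from the KL chain rule and from $\sum_mX_m\le1$. State $s$ therefore contributes $\Omega(K/\epsilon_s^2)$ on average. Summing over states gives $\Omega(\beta K^{1/3}T^{2/3})$.

**A least favorable distribution over routings.** Let $h$ attain $\kappa$. Choose a distribution $\mu$ on $\mathcal E$ that maximizes
$$\Phi=\sum_{s\in\mathcal S_h}z_s,\qquad z_s=\bigl(\mathbb E_{\rho\sim\mu}[q_\rho(s)^2]\bigr)^{1/2}.$$
Every state is visited by some essential routing, and the square root has infinite slope at zero. Hence all $z_s$ are positive.

First-order optimality gives $\sum_sq_\rho(s)^2/z_s\le\Phi$ for every $\rho\in\mathcal E$, with equality on the support of $\mu$. By Lemma 8 and convexity, the inequality extends to every policy. Taking $\nu=z/\Phi$ shows that $\kappa^3\le\Phi^2$.

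**The bound with $\kappa$.** Let $\epsilon=(K\Phi^2/T)^{1/3}$, and let $\mathbb P_0$ be the law under the default unmarked instance. For the alternative, draw $\rho\sim\mu$ and an independent uniform good arm $m$. Mark $m$ at every $s\in\mathcal S_h$ with size
$$\epsilon_s^\rho=\frac{\epsilon q_\rho(s)}{z_s\Phi}\le\frac\epsilon\Delta\le\frac18.$$
We have $\sum_sq_\rho(s)\epsilon_s^\rho=\epsilon$. By Cauchy–Schwarz, $\sum_sq^\pi(s)\epsilon_s^\rho\le\epsilon$ for every $\pi$. Hence
$$X_{\rho,m}=\frac1{\epsilon T}\sum_{t,s}\epsilon_s^\rho q_t(s)y_t(s,m)$$
satisfies $\sum_mX_{\rho,m}\le1$.

With $n=\sum_sn_s$, the expected regret under $\mathbb P_0$ is at least $\mathbb E_0[n]/16$. By (9), the regret under the alternative is at least $\theta\epsilon T(1-X_{\rho,m})$.

Since $\mathbb E_\mu[(\epsilon_s^\rho)^2]=\epsilon^2/\Phi^2$ for every $s$, Lemma 14 applies with $\chi=10\epsilon^2/(\tilde K\Phi^2)$ and $b=\theta\epsilon T$. It gives regret $\Omega(\epsilon T)=\Omega(\kappa K^{1/3}T^{2/3})$. ∎

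### D.3 The price of adaptivity (Proof of Corollary 5)

Take a layer and a policy attaining $\alpha$. By Lemma 8, on this layer $q^\pi(s)=\mathbb E[q_\rho(s)]$ for a random essential routing $\rho$.

Hölder's inequality gives $(\mathbb EX)^{2/3}\le(\mathbb EX^{2/3})^{1/2}(\mathbb EX^2)^{1/6}$ for $X\ge0$. Applying it again over the states of the layer,
$$\alpha\le S^{1/6}\Bigl(\sum_s\mathbb E[q_\rho(s)^{2/3}]\Bigr)^{1/2}\Bigl(\sum_s\mathbb E[q_\rho(s)^2]^{1/2}\Bigr)^{1/3}\le S^{1/6}\sqrt{\beta\kappa}.$$
The last step uses Cauchy–Schwarz with the optimal $\nu$:
$$\sum_s\mathbb E[q_\rho(s)^2]^{1/2}\le\Bigl(\sum_s\frac{\mathbb E[q_\rho(s)^2]}{\nu(s)}\Bigr)^{1/2}\le\kappa^{3/2}.$$
The bound on the ratio now follows from (1) and Theorems 1 and 4.

For the block kernel, setting $u_s=1/4$ on one block and $u_s=1/8$ elsewhere certifies that block's routing with gap at least $1/16$. Thus $N=K^2$, and we may take $\Delta=K^{-2}$. We have $\beta=K^{2/3}$, and uniform $\nu$ gives $\kappa\le K^{2/3}$. The uniform policy gives $\alpha=K^{4/3}$. Theorems 2 and 3 complete the proof. ∎

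### D.4 Many routings (Proof of Proposition 6)

From $s_0$, move uniformly to one of $K^2$ contexts. At each context, every pair leads deterministically to its own state in layer $2$. As in Appendix D.3, every routing is essential, $\Delta=K^{-2}$ is valid, $\beta=K^{2/3}$, and $\kappa\le K^{2/3}$. There are $(K^2)^{K^2}$ routings.

Use the default instance with $h=2$, and let $\epsilon=(K^5/T)^{1/3}$. Independently for each context, place no mark with probability $1/2$. Otherwise, mark a uniform good arm $m$ at a uniform successor $s$, with size $\epsilon$.

Each context is visited with probability $K^{-2}$ under every policy, so the regret splits over contexts. Fix a context and the marks elsewhere, and let $n$ count the costly comparisons at its successors. By (9), its average contribution is bounded below through Lemma 14, with
$$X_{s,m}=\frac{K^2}T\sum_tq_t(s)y_t(s,m),\qquad\chi=\frac{10\epsilon^2}{K^2\tilde K},\qquad b=\frac{\theta\epsilon T}{K^2}.$$
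Each context contributes $\Omega(\epsilon T/K^2)$, so the total is $\Omega(K^{5/3}T^{2/3})$. ∎
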